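# Nearly Tight Probe Bounds for On-the-Fly Noise with Range Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

The private top-$k$ algorithm of Wu, Ohrimenko and Wirth never writes down all of its $m$ noise values. It generates the $j$-th largest on request, in $O(\log\log m)$ expected time. We show that this speed cannot survive a range filter. We consider three queries: the $j$-th largest noise value in a prefix of the items; the number of values above a threshold in a prefix; and the total noise in a rectangle of items arranged on a grid.

In the cell-probe model with polylogarithmic word size, $n$ queries of any one kind require $\Omega(n\log m/\log\log m)$ probes when $m^{\gamma}\le n\le m^{1-\gamma}$ for a constant $\gamma>0$. The sampler may keep state and may err by any constant total variation distance below $1$. The bound for the first kind uses adaptive queries, and the bound for sums needs noise with bounded density and finite variance.

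For the first two kinds, and for Gaussian sums, we give samplers with $O(\log m)$ amortized probes. For words of $\log^{1+\Omega(1)}m$ bits they use $O(\log m/\log\log m)$ probes, which is optimal. The previous bound for Gaussian sums was $O(\log^2 m)$.

## 1. Introduction

We study how quickly the noise of a private mechanism can be generated when only a small part of it is inspected. A one-shot mechanism attaches an independent noise value to each of $m$ items. An implementation may postpone drawing these values, but all its answers must be consistent with a single noise vector, or the privacy analysis no longer applies.

Wu, Ohrimenko and Wirth (2023) need such an implementation to obtain sublinear running time for private top-$k$ selection. They show that the sorted noise list can be read at arbitrary positions in $O(\log\log m)$ expected time per read (their Theorem 4.4 and Lemma 4.5). A new entry depends only on its two nearest generated neighbors, and a van Emde Boas tree finds them.

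The data systems that motivate their work also filter and aggregate. This leads to the following question:

> Can noise still be generated in doubly logarithmic time when a query may restrict the items to a range?

**Example 1.1.** A shop numbers its products by price, and an analyst looks only at products below some price. The noise oracle must now report on the sorted noise of a prefix of the items, and the prefix changes from query to query. If products are indexed by both price and weight, a request for a noisy subtotal needs the total noise in a rectangle.

**Our Contributions.** The answer is no. We consider filtered *rank* queries, filtered *count* queries and rectangle *sum* queries, in the cell-probe model with words of polylogarithmic size $w$. On the lower bound side,

- If $m^\gamma\le n\le m^{1-\gamma}$, then $n$ queries of any one kind cost $\Omega(\log m/\log\log m)$ expected probes each, amortized. This holds even if the answers are only within total variation distance $0.99$ of the truth. For sums it covers Laplace, Gumbel and Gaussian noise. For rank queries it assumes that the sampler supports adaptive queries.

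On the upper bound side,

- Rank and count queries can be answered exactly, and Gaussian sums within total variation distance $1/m$, with $O(\log m/\log(2+w/\log m))$ amortized probes.

For these problems the bounds match when $w\ge\log^{1+\Omega(1)}m$, and otherwise differ by a factor $O(\log\log m)$. The formal statements are Theorems 4.1 and 5.1.

Thus one filter makes the sampler of Wu et al. exponentially slower, whatever method is used. The result for sums isolates the cost of generating noise on demand, since a fully generated table of prefix sums answers each query with $O(1)$ probes. Our results concern noise generation only. They do not affect the $O(\sqrt{mk})$ access cost of Wu et al., whose algorithm uses no filters.

**Organization.** Section 2 defines the model, and Section 3 collects known tools. Section 4 presents the sampler, and Section 5 proves the lower bounds. Section 6 compares with earlier work, and Section 7 concludes. Deferred proofs are in the appendices.

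## 2. Model Description

Throughout, $m=g^2$ is a perfect square tending to infinity, and $[m]=\{1,\dots,m\}$. The word size satisfies $c_0\log m\le w\le(\log m)^{O(1)}$, where $c_0$ is a large absolute constant. We write $\|Y\|_2=(\mathbb E\,Y^2)^{1/2}$.

**The Noise List.** Let $Z_1,\dots,Z_m$ be i.i.d. with a continuous distribution function $F$. We record them to finite precision as $X_i=\lceil m(1-F(Z_i))\rceil$. The $X_i$ are independent and uniform on $[m]$, and a small $X_i$ means a large noise value.

- A *rank query* $(y,j)$, with $1\le j\le y\le m$, returns $P(y,j)$, the $j$-th smallest of $X_1,\dots,X_y$.
- A *count query* $(x,y)$ returns $C(x,y)=|\{i\le y: X_i\le x\}|$.

A rank query with $y=m$ is the query of Wu et al.'s Lemma 4.5, with a rounded answer.

**The Noise Grid.** Let $Z_{x,y}$, for $x,y\in[g]$, be i.i.d. with a distribution that does not depend on $m$.

- A *sum query* $(x,y)$ returns $\lfloor\sum_{x'\le x,\,y'\le y}Z_{x',y'}\rfloor$.

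Lower bounds for these queries also apply to general ranges, and to more precise answers that determine the rounded ones.

**Samplers.** A *table* $T$ assigns a discrete random variable $T(z)$ to each query $z$. A *sampler* has a memory of $2^w$ cells of $w$ bits, initially zero. On each query it uses private randomness, reads and writes cells, and outputs an answer. Each read or write is a *probe*, and computation is free. Only the memory persists between queries, so any initialization is charged to the queries.

**Definition 2.1.** A sampler is an *$(n,\beta,t)$-sampler* for $T$ if, for every fixed sequence of $n$ queries,

1. the joint law of its answers is within total variation distance $\beta$ of the law of the corresponding entries of $T$; and
2. it makes at most $nt$ probes in expectation.

It is *adaptive* if both conditions also hold whenever each query is a function of the earlier answers.

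The guarantee is statistical. Our lower bounds do not apply to samplers that are only computationally indistinguishable from $T$.

## 3. Preliminaries

### 3.1 Sampling Along One Coordinate

**Fact 3.1** (van Emde Boas, 1975). A subset of $\{0,\dots,m\}$ can be maintained under insertions, predecessor queries and successor queries with $O(\log\log m)$ probes per operation.

Given its values at some times, a Markov chain's value at a new time depends only on the nearest given time on each side. Fact 3.1 therefore lets us sample the chain at arbitrary times. This is the method of Wu et al. For example, it answers the unfiltered count queries $C(\cdot,m)$ exactly, with $O(\log\log m)$ probes each.

### 3.2 Tools for the Lower Bounds

**Fact 3.2** (Fredman, Komlós and Szemerédi, 1984). Any $s\ge1$ key–value pairs of $w$-bit words can be stored in $O(s)$ cells so that a lookup takes $O(1)$ probes.

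**Fact 3.3** (Rudelson and Vershynin, 2015, Theorem 1.1). Suppose a random vector has independent coordinates with densities at most $\rho$. Then its orthogonal projection onto any $h$-dimensional subspace has density at most $(c\rho)^h$, where $c$ is an absolute constant.

**Fact 3.4.** A hypergeometric variable with variance $v>0$ lies in any given interval of length $2\sigma$, where $\sigma\ge1$, with probability $O(\sigma/\sqrt v)$.

Such a variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), so Fact 3.4 follows from the Berry–Esseen theorem.

## 4. A Sampler with Logarithmic Cost

**Theorem 4.1.** Let $t=\log m/\log(2+w/\log m)$. For every $n$, there is an adaptive $(n,0,O(t))$-sampler for rank and count queries together. There is also an $(n,1/m,O(t))$-sampler for sum queries with standard Gaussian noise.

We first reduce each query to $O(t)$ one-dimensional queries. We then remove all but one of the predecessor searches.

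### 4.1 A Strawman Approach

Let $b=\max\{2,\lfloor\sqrt{w/\log m}\rfloor\}$. Take a complete $b$-ary tree of height $H=\lceil\log_b m\rceil=O(t)$, whose leaves are the values $x=1,\dots,b^H$. Each node $u$ has a *mass* $S_u(y)$, and each internal node has a random walk $\xi_u$.

*The list.* The mass $S_u(y)$ is the number of items $i\le y$ with $X_i$ below $u$. To generate the $X_i$, send the items down the tree in order. At $u$, the $r$-th arriving item follows the $r$-th label of an i.i.d. sequence. A label names a child, with probability proportional to the number of values of $[m]$ below that child.

Let $\xi_u(r)$ be the vector of label counts among the first $r$ labels. The children's masses at $y$ are then $\xi_u(S_u(y))$. We call $S_u(y)$ the *time* of $y$ at $u$.

*The grid.* Extend the grid with further noise so that $x$ ranges over all leaves. The mass $S_u(y)$ is the sum of the $Z_{x,y'}$ with $x$ below $u$ and $y'\le y$. Put
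$$\xi_u(y)=\big(S_c(y)-S_u(y)/b\big)_{c\text{ a child of }u}.$$
At the root, append the root's own mass as an extra coordinate. The time of $y$ is $y$ itself. These Gaussian walks are independent, because their increments are determined by projections of the noise onto mutually orthogonal subspaces.

In both cases the walks of different nodes are independent, and the time of $y$ is nondecreasing in $y$. One value of $\xi_u$ turns the mass of $u$ into the masses of its children.

A count or sum query descends to leaf $x$. It adds the masses of the left siblings along the path and the mass of the leaf. A rank query descends to the first child at which the cumulative mass reaches $j$, and subtracts the skipped masses from $j$.

Each internal node $u$ keeps the set $Y_u$ of values $y$ at which it has sampled its walk, initially $\{0\}$. A new value is drawn from its conditional law given its predecessor and successor in $Y_u$. This law is multivariate hypergeometric for the list and Gaussian for the grid. If there is no successor, the node draws a fresh increment.

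By induction and the Markov property, the walks remain independent given everything sampled so far, and each is conditioned only on its own sampled values. The answers therefore have the correct law, even for adaptive queries. With Fact 3.1 at every node, a query costs $O(H\log\log m)$ probes.

### 4.2 Sharing the Predecessor Searches

We use a form of fractional cascading (Chazelle and Guibas, 1986). Split each sorted set $Y_u$ into *blocks* of fewer than $4b$ consecutive elements. A block stores its elements, their times and walk values, and the first element of the next block. This takes $O(b^2\log m)$ bits, or $O(1)$ cells. Appendix A handles the rounding of Gaussian values.

A block is stored at an address determined by $u$ and its first element. For each $y\in Y_u$, a cell $\mathrm{home}(u,y)$ names the block containing $y$. There are polynomially many addresses, and zero memory encodes the initial state.

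**Algorithm 1: $\mathrm{Realize}(u,y,a)$.** The caller supplies the time of $y$ and a *hint* $a\in Y_u$ with $a\le y$.

1. Starting from $\mathrm{home}(u,a)$, move right to the block whose range contains $y$. Let $a'$ be its first element.
2. If $y\notin Y_u$, sample the walk at $y$ given its neighbors. Add $y$ to the block and set its home.
3. If the block now has $4b$ elements, split it in half and update the homes. Let $s$ be the first element of the second half. Call $\mathrm{Realize}(c,s,a')$ for every internal child $c$ of $u$.
4. Return $a'$ and the value of the walk at $y$.

A query obtains its hint at the root from a van Emde Boas tree on $Y_{\mathrm{root}}$. At each later node on its path, it uses the value $a'$ returned by the parent.

*Proof of Theorem 4.1.* The extra samples in Step 3 come from the correct conditional laws, so correctness follows as in Section 4.1. For each internal child $c$ of $u$, two invariants hold:

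- $Y_c\subseteq Y_u$, since a value is passed to $c$ only after it has entered $Y_u$.
- The first element of each block of $u$ belongs to $Y_c$, once the call that created the block has finished.

By the second invariant, $a'$ is a valid hint for $c$. By the first, at most $4b$ elements of $Y_c$ lie between the hint and the target, because both lay in the range of one block of $u$. Whenever a node has several blocks, each has at least $2b$ elements. So Step 1 visits $O(1)$ blocks, and Step 2 reads at most one more.

Let $n_i$ be the number of calls at depth $i$. At most $n_i/(2b)$ of them split a block, and each split costs $O(b)$ probes apart from its recursive calls. Hence $n_0\le n$ and $n_{i+1}\le n+n_i/2$, which gives $n_i\le2n$ for all $i$. The total cost is $O(nH+n\log\log m)=O(nt)$. ∎

## 5. Lower Bounds

**Theorem 5.1.** Fix $\gamma\in(0,1/2]$ and $\beta\in[0,1)$, and let $m^\gamma\le n\le m^{1-\gamma}$. Then $t=\Omega(\log m/\log\log m)$ for

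1. every $(n,\beta,t)$-sampler for count queries;
2. every $(n,\beta,t)$-sampler for sum queries, if the noise has bounded density and finite variance;
3. every adaptive $(n,\beta,t)$-sampler for rank queries.

The hidden constant depends on $\gamma$, $\beta$, the noise distribution and the exponent in the bound on $w$.

The difficulty is that a sampler has no input. It chooses the table itself, and may delay every choice. We first force it to commit, with queries whose answers approximately determine the table on a much larger region. We then show that no small memory can deliver this approximation with few probes.

### 5.1 Rough Fields

Let $W$ be a random function on $\{0,\dots,g\}^2$ that vanishes on both axes. For a rectangle $I=(x_1,x_2]\times(y_1,y_2]$ with integer corners, write $|I|$ for its area and
$$W(I)=W(x_2,y_2)-W(x_1,y_2)-W(x_2,y_1)+W(x_1,y_1).$$

**Definition 5.2.** The field $W$ is *rough* if there are a constant $\kappa$ and an event $\mathcal E$ of probability $1-o(1)$ with the following properties.

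- **(R1)** $\operatorname{Var}W(I)\le\kappa|I|$ for every rectangle $I$.
- **(R2)** Let $\lambda\ge\ln^2m$ and $\sigma\ge1$. Let $I_1,\dots,I_h$ be disjoint rectangles, and let the grid point $z_j$ cut $I_j$ into four rectangles of area at least $\lambda$ each. Then for all reals $c_1,\dots,c_h$,
$$\Pr\big[\mathcal E\text{ and }|W(z_j)-c_j|\le\sigma\text{ for all }j\big]\le(\kappa\sigma/\sqrt\lambda)^h.$$

**Lemma 5.3.** The field $W(x,y)=C(gx,gy)$ is rough. So is $W(x,y)=\sum_{x'\le x,\,y'\le y}Z_{x',y'}$, if the noise has bounded density and finite variance.

The proof is in Appendix B.1. Informally, the noise inside a rectangle can be altered without changing $W$ outside it.

Parts 1 and 2 of Theorem 5.1 follow from Lemma 5.3 and the next theorem, which also tolerates very coarse answers.

**Theorem 5.4.** Let $\gamma,\beta,n$ be as in Theorem 5.1. Let $W$ be rough, and let $T$ be a table, jointly distributed with $W$, such that $\|T(z)-W(z)\|_2\le m^{\gamma/5}$ for all $z$. Then every $(n,\beta,t)$-sampler for $T$ has $t=\Omega(\log m/\log\log m)$.

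We fix the following parameters:

- $\eta=(1-\beta)^2/2$ and $R=w^3$.
- $B$ is the least power of two that is at least $w^7$.
- $L=B^d$ is the largest power of $B$ that is at most $m^{\gamma/2}$. Thus $d=\Theta(\log m/\log\log m)$.
- $N$ is the largest power of two for which $K=N^2/L$ satisfies $K\le n/B^5$. Thus $n<4KB^5$.
- $A=L/B^4$.

For large $m$, the bounds on $n$ give $L\le N\le g$. We work in the square $\mathcal Q=\{0,\dots,N-1\}^2$.

### 5.2 Forcing the Sampler to Commit

**Lemma 5.5.** Suppose that $T$ has an $(n,\beta,t)$-sampler with $t\ge1$. Then there are a random memory $M$ of $O(nt)$ cells, jointly distributed with $W$, and a deterministic decoder $\mathcal D$ making $O(t)$ probes, such that
$$\Pr\big[\,|\mathcal D(M,z)-W(z)|\le\sigma\,\big]\ge\eta\qquad\text{for some }1\le\sigma=O(w\sqrt A).$$
Here $z$ is uniform in $\mathcal Q$ and independent of $(M,W)$.

The proof is in Appendix B.2. We ask for the corners of all dyadic rectangles of area $A$, which takes at most $n/2$ queries. The answers predict every entry in $\mathcal Q$ to within about $w\sqrt A$. The sampler's next answer must respect this prediction, so a snapshot of its memory serves as $M$.

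### 5.3 Random Nets

Partition $\mathcal Q$ into $L\times L$ tiles. Within a tile, write the coordinates in base $B$ as $x_1\cdots x_d$ and $y_1\cdots y_d$, most significant digit first.

A *net* has one point in each row of each tile, and so has $K$ points. To define it, choose a permutation of the digits for every tile, every $i\in[d]$ and every pair of strings $(x_1\cdots x_{i-1};\,y_1\cdots y_{d-i})$. For the point in row $y$, and for $i=1,\dots,d$ in turn, let $x_i$ be the image of $y_{d-i+1}$ under the corresponding permutation.

A *random net* uses independent uniform permutations. We write $\mu$ for its law. A uniformly chosen point of a random net is uniform in $\mathcal Q$.

A *box of level $i$* is the part of a tile with given prefixes $(x_1\cdots x_i;\,y_1\cdots y_{d-i})$. By induction on $i$, a net has exactly one point in each box.

For $2\le i\le d-1$, a *slot of level $i$* is the part of a tile with given prefixes $(x_1\cdots x_i;\,y_1\cdots y_{d-i+1})$. It has area $L/B$, and each box of level $i-1$ consists of $B$ such slots.

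**Lemma 5.6.** Fix a union $U$ of fewer than $R$ nets. Call a point *blocked at level $i$* if its slot of level $i$ meets $U$. The probability that at least an $\eta/8$ fraction of the $K(d-2)$ point–level pairs of a random net are blocked is at most $(2B^{-\eta/16})^{K(d-2)}$.

The proof is in Appendix B.3. At each level a point chooses among $B$ slots, and fewer than $R$ of them meet $U$.

### 5.4 Proof of Theorem 5.4

We may assume $t\ge1$. Take $M$ and $\mathcal D$ from Lemma 5.5, and let $q$ be an integer bound on the decoder's probes with $t\le q=O(t)$. Suppose, for a contradiction, that
$$q\le\eta(d-2)/200.$$
The memory then has $O(nd)$ cells, and we pad it to exactly $KB^6$ cells.

**Views.** A *view* assigns contents to at most $Kq$ addresses. At most $(eB^6/q)^{Kq}\le B^{7Kq}$ views agree with any given memory. The total number of views is at most $B^{7Kq}2^{wKq}\le2^{2Kw^2}$.

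For a view $v$, let $\mathcal N_v$ be the set of nets on whose points the decoder, reading from $v$, probes exactly the addresses of $v$. The view $v$ determines the decoder's answer at every point of every net in $\mathcal N_v$.

Let $\Gamma$ be a random net independent of $(M,W)$, and let $V$ be the view that the decoder reads from $M$ on the points of $\Gamma$. Then $V=v$ if and only if $v$ agrees with $M$ and $\Gamma\in\mathcal N_v$.

For each $v$ with $\mu(\mathcal N_v)>0$, draw nets $\Gamma_v^1,\dots,\Gamma_v^R$ from $\mu(\cdot\mid\mathcal N_v)$, independently of each other and of everything else. Put $\Gamma^r=\Gamma^r_V$. By the previous paragraph, each triple $(M,W,\Gamma^r)$ has the same law as $(M,W,\Gamma)$.

**One view answers many separated queries.** Define blocking for $\Gamma^r_v$ relative to $\Gamma_v^1\cup\dots\cup\Gamma_v^{r-1}$. Call this net *crowded* if at least an $\eta/8$ fraction of its point–level pairs are blocked. By Lemma 5.6,
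$$\Pr[\Gamma_v^r\text{ is crowded}]\le(2B^{-\eta/16})^{K(d-2)}/\mu(\mathcal N_v).$$
Given $M$, a view $v$ that agrees with $M$ occurs with probability $\mu(\mathcal N_v)$. Summing over these views,
$$\Pr[\Gamma^r\text{ is crowded}]\le B^{7Kq}(2B^{-\eta/16})^{K(d-2)}\le(2B^{-\eta/40})^{K(d-2)}=o(1).$$
Hence there is a fixed level $i$ at which the expected number of blocked points, among the $RK$ points of $\Gamma^1,\dots,\Gamma^R$, is at most $(\eta/8+o(1))RK$.

Call a point *central* if neither $x_{i+1}$ nor $y_{d-i+2}$ lies in $\{0,B-1\}$. A uniform point fails to be central with probability at most $4/B$. Call a point *good* if it is central, unblocked at level $i$, and decoded to within $\sigma$ of $W$. By Lemma 5.5,
$$\mathbb E[\text{number of good points}]\ge(7\eta/8-o(1))RK.\tag{1}$$

**No view can do so.** Fix a view $v$ and condition on $\Gamma_v^1,\dots,\Gamma_v^R$. These nets are independent of $W$, and the answers that $v$ gives at their points are now constants.

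The unblocked points lie in distinct slots of level $i$. Indeed, a net has at most one point per slot, and a point that shares a slot with an earlier net is blocked.

Associate with each slot the rectangle that has the same lower-left corner and side lengths. These rectangles are disjoint. A central point cuts its rectangle into four parts, each of area at least $\lambda=L/B^3$.

We may therefore apply (R2) to any set of central unblocked points, with
$$p=\kappa\sigma/\sqrt\lambda=O(w/\sqrt B)=o(1).$$
A union bound over subsets shows that the probability that $\mathcal E$ holds and $v$ has at least $\eta RK/4$ good points is at most
$$2^{RK}p^{\eta RK/4}\le2^{-RK}.$$

There are at most $2^{2Kw^2}$ views, and $R=w^3$. So with probability $1-o(1)$, no view has that many good points, and in particular $V$ does not. The expected number of good points is thus at most $(\eta/4+o(1))RK$, contradicting (1).

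We conclude that $q>\eta(d-2)/200$, and so $t=\Omega(d)$. ∎

### 5.5 Rank Queries

**Lemma 5.7.** For every constant $r$, there is a deterministic procedure that, given $(x,y)$, makes at most $r$ adaptive rank queries and returns a value $\widetilde C(x,y)$ with
$$\|\widetilde C(x,y)-C(x,y)\|_2=O(m^{2^{-r}}\log m).$$

The proof is in Appendix B.4. The procedure is a Newton iteration, and each step roughly takes the square root of the error.

*Proof of Theorem 5.1, part 3.* Choose $r$ with $2^{-r}<\gamma/10$. An adaptive $(n,\beta,t)$-sampler for rank queries yields an $(\lfloor n/r\rfloor,\beta,2rt)$-sampler for the table $T(x,y)=\widetilde C(gx,gy)$. Apply Theorem 5.4 with $\gamma/2$ in place of $\gamma$. ∎

## 6. Related Work

*Noise on demand.* Cormode et al. (2012) avoid generating noise for every empty cell of a sparse histogram. Mussmann et al. (2017) generate Gumbel noise lazily, and Haris et al. (2026) apply this to the exponential mechanism. Our starting point is the arbitrary-order sampler of Wu et al. (2023). Goldreich et al. (2010) and Biswas et al. (2020) study local access to large random objects in general.

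*Range sums.* Dyadic generation of one-dimensional range sums goes back to Gilbert et al. (2002). Meng et al. (2023) give $O(\log^2m)$ time for two-dimensional Gaussian and Poisson sums. Their fully independent version also stores $O(\log^2m)$ values per query.

With $b=2$, unit-cost real arithmetic and hashing, Section 4 reduces both quantities to $O(\log m)$, amortized, for Gaussian noise. We do not improve their small-space version with limited independence. Our tree is their Haar decomposition, applied in one coordinate only. For the list it is a lazily generated wavelet tree (Grossi et al., 2003). Dynamic fractional cascading is due to Mehlhorn and Näher (1990).

*Sampling lower bounds.* Viola (2023) proves cell-probe lower bounds for sampling prefix sums, and Byramji et al. (2026) study adaptivity in that model. Their samplers only read independent random cells, whereas ours also write. We know of no earlier lower bound for stateful samplers of the three tables considered here.

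*Static lower bounds.* With near-linear space, static range counting (Pătraşcu, 2007) and range selection (Jørgensen and Larsen, 2011) on $n$ points need $\Omega(\log n/\log\log n)$ probes. These are the closest relatives of parts 1 and 3 of Theorem 5.1. They concern a given input, whereas a sampler chooses its own and may fail with probability close to one. For sums, the natural static instance, a fully generated subgrid, is easy.

Our proof borrows several ideas. The nets are routings in a butterfly graph, as in Pătraşcu (2011). Processing many queries together, and storing a memory snapshot in a hash table, follow Pătraşcu and Thorup (2006). Finding a few cells that answer many queries is cell sampling (Panigrahy et al., 2010; Larsen, 2012). The queries in Lemma 5.5 form a sparse grid (Smolyak, 1963). Our additions are the use of this grid to make a sampler commit, and the static bound for a random field decoded coarsely and with small success probability.

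## 7. Conclusions and Future Directions

The doubly logarithmic noise generation of Wu et al. does not extend to range filters or to sums over two attributes. For polynomially many queries, in the range of Theorem 5.1, the cost is $\Theta(\log m/\log\log m)$ probes for rank queries, count queries and Gaussian sums when words have $\log^{1+\Omega(1)}m$ bits.

A factor of $\log\log m$ remains open for words of $\Theta(\log m)$ bits. For sums of Laplace or Gumbel noise we prove only the lower bound, and it would be interesting to know whether polylogarithmic cost is achievable.

## References

- Biswas, A. S., Rubinfeld, R., and Yodpinyanee, A. Local access to huge random objects through partial sampling. ITCS, 2020.
- Byramji, F., Kane, D. M., Morris, J., and Ostuni, A. On the advantage of adaptivity for sampling with cell probes. arXiv:2605.12873, 2026.
- Chazelle, B. and Guibas, L. J. Fractional cascading: I. A data structuring technique. Algorithmica, 1986.
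- Cormode, G., Procopiuc, C., Srivastava, D., and Tran, T. Differentially private summaries for sparse data. ICDT, 2012.
- Fredman, M. L., Komlós, J., and Szemerédi, E. Storing a sparse table with O(1) worst case access time. JACM, 1984.
- Gilbert, A. C., Guha, S., Indyk, P., Kotidis, Y., Muthukrishnan, S., and Strauss, M. Fast, small-space algorithms for approximate histogram maintenance. STOC, 2002.
- Goldreich, O., Goldwasser, S., and Nussboim, A. On the implementation of huge random objects. SIAM J. Comput., 2010.
- Grossi, R., Gupta, A., and Vitter, J. S. High-order entropy-compressed text indexes. SODA, 2003.
- Haris, T., Choi, S., and Laksanawisit, M. Fast-MWEM: Private data release in sublinear time. arXiv:2602.03732, 2026.
- Jørgensen, A. G. and Larsen, K. G. Range selection and median: Tight cell probe lower bounds and adaptive data structures. SODA, 2011.
- Larsen, K. G. Higher cell probe lower bounds for evaluating polynomials. FOCS, 2012.
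- Mehlhorn, K. and Näher, S. Dynamic fractional cascading. Algorithmica, 1990.
- Meng, J., Wang, H., Xu, J., and Ogihara, M. On efficient range-summability of IID random variables in two or higher dimensions. ICDT, 2023. arXiv:2110.07753.
- Mussmann, S., Levy, D., and Ermon, S. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. UAI, 2017.
- Panigrahy, R., Talwar, K., and Wieder, U. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
- Pătraşcu, M. Lower bounds for 2-dimensional range counting. STOC, 2007.
- Pătraşcu, M. Unifying the landscape of cell-probe lower bounds. SIAM J. Comput., 2011.
- Pătraşcu, M. and Thorup, M. Time-space trade-offs for predecessor search. STOC, 2006.
- Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.
- Smolyak, S. A. Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR, 1963.
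- van Emde Boas, P. Preserving order in a forest in less than logarithmic time. FOCS, 1975.
- Vatutin, V. A. and Mikhailov, V. G. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl., 1982.
- Viola, E. New sampling lower bounds via the separator. CCC, 2023.
- Wu, H., Ohrimenko, O., and Wirth, A. Tight data access bounds for private top-$k$ selection. ICML, 2023. arXiv:2301.13347.

## A. Finite Precision in Section 4

The list sampler stores only integers of $O(\log m)$ bits. For Gaussian noise, round every stored coordinate to a multiple of $m^{-6}$ and clip it to $[-m^3,m^3]$. Couple this sampler with the ideal one by using the same fresh Gaussian variables. Clipping occurs with probability $m^{-\omega(1)}$, so assume that it does not.

A new walk value is a convex combination of at most two stored values, plus a fresh Gaussian vector. Each insertion therefore increases the largest coordinate error at its node by at most $m^{-6}$, and all these errors stay below $m^{-5}$.

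The error of a child's mass is at most $1/b$ times that of its parent's mass, plus $m^{-5}$. It is thus at most $2m^{-5}$. An answer adds at most $bH$ masses, so its error before taking the floor is at most $m^{-4}$.

Each of the $m$ true sums is Gaussian with variance at least $1$, and so lies within $m^{-4}$ of an integer with probability $O(m^{-4})$. By a union bound, the two samplers give identical answers with probability at least $1-1/m$.

## B. Proofs for Section 5

### B.1 Proof of Lemma 5.3

Suppose that $z_j$ cuts the width of $I_j$ into lengths $a_1,a_2$ and its height into lengths $b_1,b_2$. Since all four products are at least $\lambda$,
$$\Big(\frac1{a_1}+\frac1{a_2}\Big)\Big(\frac1{b_1}+\frac1{b_2}\Big)\le\frac4\lambda.\tag{2}$$
Also, $z_j$ is interior to $I_j$, and so is not interior to any other $I_l$.

**The grid.** Property (R1) follows from independence. For (R2), let $\mathcal E$ be the whole probability space. Write $W(z_j)=\langle\chi_j,Z\rangle$, where $\chi_j$ is the indicator vector of the cells dominated by $z_j$.

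Define $\phi_j$ to be zero outside $I_j$. On $I_j$, let it be the product of a function of $x$ and a function of $y$. The first equals $1/a_1$ on the left part and $-1/a_2$ on the right part. The second equals $1/b_1$ on the lower part and $-1/b_2$ on the upper part.

Each factor sums to zero. Hence the prefix sums of $\phi_j$ vanish outside the interior of $I_j$, and they equal $1$ at $z_j$. So $\langle\chi_l,\phi_j\rangle$ is $1$ if $l=j$ and $0$ otherwise. By (2), $\|\phi_j\|^2\le4/\lambda$.

It follows that $\chi_j$ is at distance at least $\sqrt\lambda/2$ from the span of the other $\chi_l$. The square root of their Gram determinant is therefore at least $(\sqrt\lambda/2)^h$.

Apply Fact 3.3 to the span of the $\chi_j$ and change variables. If $\rho$ bounds the noise density, the vector $(W(z_j))_j$ has density at most $(2c\rho/\sqrt\lambda)^h$. Integrating over a cube of side $2\sigma$ gives (R2).

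**The list.** Regard item $i$ as the point $(X_i/g,\,i/g)$. Then $W(I)$ counts the points in $I$. It is binomial with mean $|I|$, which gives (R1).

Let $\mathcal E$ be the event that $|I|/2\le W(I)\le2|I|$ for all rectangles with $|I|\ge\ln^2m$. There are $O(m^2)$ rectangles, so Chernoff bounds give $\Pr[\mathcal E]=1-o(1)$.

Reveal all points outside $I_1\cup\dots\cup I_h$. For each $I_j$, also reveal the set of items whose points lie in it and the multiset of their values $X_i$. Given this information, the values in each rectangle are assigned to its items in uniformly random order, independently across rectangles.

For $l\ne j$, the region dominated by $z_j$ either misses $I_l$ or spans it in one direction. So the contribution of $I_l$ to $W(z_j)$ has been revealed. Thus $W(z_j)$ is a revealed quantity plus the number $J_j$ of points in the lower-left part of $I_j$, and the $J_j$ are conditionally independent.

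Let $s$ be the number of points in $I_j$. Let $s_1,s_2$ be the numbers in its left and right parts, and $s_3,s_4$ the numbers in its lower and upper parts. These numbers have all been revealed. The variable $J_j$ is hypergeometric, with variance at least $s_1s_2s_3s_4/s^3$.

If the revealed information is consistent with $\mathcal E$, then each of $s_1,\dots,s_4$ is at least half the corresponding area, and $s\le2|I_j|$. By (2), the variance is then at least
$$\frac1{128}\cdot\frac{a_1a_2}{a_1+a_2}\cdot\frac{b_1b_2}{b_1+b_2}\ge\frac\lambda{512}.$$
Fact 3.4 and conditional independence give (R2). ∎

### B.2 Proof of Lemma 5.5

**The queries.** Write $A=2^a$. Let $S$ be the set of $(x,y)\in\mathcal Q$ such that $2^i$ divides $x$ and $2^{a-i}$ divides $y$ for some $0\le i\le a$. Then
$$|S|\le(a+1)N^2/A=(a+1)KB^4\le n/2.$$

Let $x^{(i)}$ denote $x$ rounded down to a multiple of $2^i$, and likewise for $y$. For $z=(x,y)\in\mathcal Q$,
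$$W(z)=W(x^{(a)},y)+\sum_{i=0}^{a-1}\Big[W(x^{(i)},y^{(a-i)})-W(x^{(i+1)},y^{(a-i)})\Big]+\sum_{i=0}^{a-1}W(I_i),$$
where $I_i=(x^{(i+1)},x^{(i)}]\times(y^{(a-i)},y]$ has area at most $A$. The $2a+1$ points on the right belong to $S$.

Let $T_S$ be the restriction of $T$ to $S$. Define $f_z(T_S)$ by replacing $W$ with $T$ at these points, and each $W(I_i)$ with its mean. We have $m^{\gamma/5}\le\sqrt A$ and $a\le w$. So (R1) and the triangle inequality give some $\sigma_0=O(w\sqrt A)$, with $\sigma_0\ge1$, such that
$$\|W(z)-f_z(T_S)\|_2\le\sigma_0\quad\text{and}\quad\|T(z)-f_z(T_S)\|_2\le\sigma_0.\tag{3}$$

**The snapshot.** Start with the queries of $S$ in any order. While the sequence is shorter than $n$ and some query would cost more than $2t$ expected probes if issued next, append that query.

The sequence cannot reach length $n$, since its expected cost would then exceed $(n/2)\cdot2t$. So the process ends with a fixed sequence of length less than $n$, after which every query has expected cost at most $2t$.

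Let $M_0$ be the memory after this sequence, and let $Y$ be the vector of answers to $S$. Let $Y_z$ be the answer if $z$ is issued next.

**The coupling.** Couple $Y$ and $T_S$ maximally. Given this pair, draw $M_0$ from its law given $Y$, and independently draw $(T,W)$ from its law given $T_S$. This coupling does not depend on $z$.

Fix $z$ and a large constant $c$. Let $\pi$ be the law of $(Y,Y_z)$ and $\pi'$ the law of $(T_S,T(z))$. They are within total variation distance $\beta$. Use the same letters for their first marginals, and put
$$\nu(\alpha)=\sum_{\theta:\ |\theta-f_z(\alpha)|\le c\sigma_0}\min\{\pi(\alpha,\theta),\pi'(\alpha,\theta)\}.$$
By (3) and Chebyshev's inequality, $\sum_\alpha\nu(\alpha)\ge1-\beta-c^{-2}$.

The event $Y=T_S=\alpha$ has probability $\min\{\pi(\alpha),\pi'(\alpha)\}\ge\nu(\alpha)$. Given this event, $|Y_z-f_z(\alpha)|\le c\sigma_0$ holds with probability at least $\nu(\alpha)/\pi(\alpha)$. By the Cauchy–Schwarz inequality,
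$$\Pr\big[|Y_z-f_z(T_S)|\le c\sigma_0\big]\ge\sum_{\alpha:\,\pi(\alpha)>0}\frac{\nu(\alpha)^2}{\pi(\alpha)}\ge(1-\beta-c^{-2})^2.$$
Using (3) once more, $|Y_z-W(z)|\le2c\sigma_0$ with probability at least $(1-\beta-c^{-2})^2-c^{-2}$.

**The decoder.** Let $M$ store the nonzero cells of $M_0$ using Fact 3.2. If there are more than $cnt$ of them, store an empty dictionary instead. The decoder simulates the sampler on $z$ and keeps any writes in local scratch space. It outputs $0$ if the simulation exceeds $2ct$ probes.

By Markov's inequality, each truncation occurs with probability at most $1/c$. For a large enough $c$, depending only on $\beta$, the success probability is at least $\eta$ for every $z$, with $\sigma=2c\sigma_0$. Finally, by averaging, fix the decoder's randomness so that it succeeds with probability at least $\eta$ for uniform $z$. ∎

### B.3 Proof of Lemma 5.6

Identify each point of the net with its tile and row, and fix a set of $h$ point–level pairs. Expose the permutations in order of increasing $i$.

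Before level $i$ is exposed, each point lies in a known box of level $i-1$. That box contains fewer than $R$ points of $U$, so fewer than $R$ choices of $x_i$ make the point blocked at level $i$.

Suppose that $c$ of the chosen pairs at level $i$ use the same permutation. They are distinct inputs to it, so all $c$ are blocked with probability at most
$$\frac{R^c}{B(B-1)\cdots(B-c+1)}\le\Big(\frac{eR}B\Big)^c\le B^{-c/2}.$$
The first inequality holds because the geometric mean of the $c$ largest numbers in $[B]$ is at least $(B!)^{1/B}\ge B/e$. The second holds because $B\ge(eR)^2$.

The permutations are independent, so all $h$ pairs are blocked with probability at most $B^{-h/2}$. Take $h=\lceil\eta K(d-2)/8\rceil$, and apply a union bound over the at most $2^{K(d-2)}$ sets of pairs. ∎

### B.4 Proof of Lemma 5.7

If $y=0$, return $0$. Otherwise start with $\theta=0$ and repeat the following step $r$ times. Let $j$ be an integer in $[y]$ nearest to $\theta$, query $p=P(y,j)$, and set
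$$\theta\leftarrow j+(x-p)y/m.$$
Return the final value of $\theta$.

Put $\ell=\ln m$. For an interval of values and a prefix of items, the number $J$ of items of the prefix with value in the interval is binomial. By Chernoff bounds, with probability at least $1-m^{-3}$, all of these at most $m^3$ counts satisfy
$$|J-\mathbb EJ|=O\big(\sqrt{\ell\,\mathbb EJ}+\ell\big).$$
On this event we also have $|J-\mathbb EJ|=O(\sqrt{(J+\ell)\ell})$, and each single value is shared by $O(\ell)$ items.

Let $\Delta=|\theta-C(x,y)|$ before a step. Then $|j-C(x,y)|\le\Delta+2$ and $|C(p,y)-j|=O(\ell)$. So the prefix $[y]$ has at most $\Delta+O(\ell)$ items in the interval of values between $p$ and $x$. The expected count for that interval is $|x-p|y/m$. The error after the step is therefore $O(\sqrt{(\Delta+\ell)\ell})$.

Initially $\Delta\le m$, so after $r$ steps the error is $O(m^{2^{-r}}\ell)$. Outside the event above, the error is at most $2m$, which contributes $O(1)$ to its second moment. ∎
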